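# Learning CLASSIC with a Nearly Optimal Number of Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frazier and Pitt showed how to learn the description logic CLASSIC from equivalence queries and membership (subsumption) queries. Their bound on membership queries is the square of the target size, times the counterexample size, times the alphabet size. We show that a nearly linear number suffices. A description of length $s$, with numbers at most $m$, over a vocabulary of $\kappa$ symbols is exactly learnable in polynomial time with $O(s)$ equivalence queries and $O(s\log(s\kappa m))$ membership queries, however long the counterexamples are. Every learner needs $\Omega(s\log(\kappa m))$ queries. The upper bound holds for total attributes, where the least common subsumers used in earlier work need not exist.

For the underlying equivalence graphs, with $n$ vertices, $e$ edges and $k\ge2$ edge labels, we show that the query complexity is $\Theta(e\log(2kn/e))$. Our polynomial-time learner attains this bound up to an additive $O(n\log n)$.

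**Keywords:** description logic, exact learning, query complexity, subsumption, group testing

## 1. Introduction

We study how many questions are needed to acquire a concept in a description logic. The standard method, used for CLASSIC by Frazier and Pitt (1996), represents concepts as graphs. It multiplies the hypothesis by each counterexample and then tries to delete each edge of the product. Every counterexample thus causes the whole hypothesis to be examined again, even if only one vertex is gained. We give a learner that pays only for what changes.

### 1.1. CLASSIC

We use the language and semantics stated by Frazier and Pitt. An interpretation maps *primitives* to sets of individuals, *names* (their "disjoint primitives") to pairwise disjoint sets, and *roles* to binary relations. Certain roles, the *attributes*, are mapped to total functions. An individual $x$ satisfies

- (AND $D_1\dots D_j$) if it satisfies every $D_i$;
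- (ALL $r$ $D$) if all its $r$-successors satisfy $D$;
- (SAME-AS $u$ $u'$), written $u\approx u'$, if the attribute chains $u$ and $u'$ lead from $x$ to the same individual;
- (PRIM $p$) if $x\in p$;
- (AT-LEAST $j$ $r$) or (AT-MOST $j$ $r$) if it has at least, or at most, $j$ successors under $r$;
- (FILLS $r$ $c_1\dots c_j$) if it has an $r$-successor in each name $c_i$;
- (ONE-OF $c_1\dots c_j$) if it lies in some name $c_i$.

Lists and chains may be empty. We say that $D$ *subsumes* $C$, or that $C$ *entails* $D$, if in every interpretation each individual satisfying $C$ satisfies $D$.

### 1.2. The Learning Protocol

The model is exact learning (Angluin, 1988), with descriptions serving as examples. An example is *positive* if the target subsumes it. A *membership query* asks whether an example is positive. An *equivalence query* proposes a description. It is either accepted, which ends the run, or answered by an example subsumed by exactly one of the hypothesis and the target.

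A learner runs in polynomial time if, at every moment, the time used is polynomial in the bit lengths of the target and of the longest counterexample so far. For graphs, the alphabet is part of the input. Logarithms are binary, and $d\log(a/d)$ is $0$ when $d=0$.

### 1.3. Summary of Results

Section 2 treats equivalence graphs with $n$ vertices and $e$ edges over $k$ letters. We learn them in polynomial time with at most $n$ equivalence queries and
$$O\big(e\log(2kn/e)+n\log(\Delta+2)\big)$$
membership queries, where $\Delta<n$ is the depth of the target. Section 3 shows that vertex labels from a lattice cost no further membership queries. Section 4 proves the bound for all of CLASSIC, directly from the semantics above.

Section 5 gives lower bounds of $\Omega(e\log(2kn/e))$ and $\Omega(s\log(\kappa m))$ on the total number of queries. Hence, for any fixed $\epsilon>0$, the graph learner is optimal up to a constant factor if $k\ge n^\epsilon$ or $e\ge n\log n$. The CLASSIC learner is optimal if $\kappa m\ge s^\epsilon$. We also show that, over large alphabets, a deterministic learner with polynomially many queries needs $n-1$ equivalence queries.

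Section 6 matches the lower bound for graphs in all parameter ranges. The learner given there does not run in polynomial time.

### 1.4. Comparison to Previous Results

Description graphs and their normalization are due to Borgida and Patel-Schneider (1994). Cohen and Hirsh (1994) used their products for learning. For a target graph $G_*$ and largest counterexample $\tilde G$, Theorem 1 of Frazier and Pitt uses up to $|G_*|^2\,|\tilde G|\,k$ membership queries. Their Theorem 3, for CLASSIC, is pseudo-polynomial, and they remark that binary search on the numbers would make it polynomial. We use that suggestion.

Later learners for schema mappings, conjunctive queries and $\mathcal{EL}$ concepts also take products and minimize them (ten Cate et al., 2013, 2022; Funk et al., 2021). They minimize each product afresh. The dependence on $\tilde G$ is easy to remove, since testing edges outward from the root gives $O(kn^2)$ queries. We know of no earlier subquadratic bound for equivalence graphs or CLASSIC.

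There is also a semantic gap to close. Küsters and Borgida (2001) showed that the finite graph constructions of the earlier CLASSIC papers apply only to *partial* attributes, and they corrected the treatment of inconsistent subconcepts. With total attributes, $a\approx b$ entails $ac\approx bc$, and a least common subsumer may fail to exist. Our learner does without one. In this respect it resembles the learner of Funk et al. (2022) for a different logic, which uses a counterexample only as a guide.

We borrow several general tools: adaptive group testing (Du & Hwang, 2000), binary search along a path (Rivest & Schapire, 1993), processing all parts of a split except the largest (Hopcroft, 1971), and weighted majority (Littlestone & Warmuth, 1994).

## 2. Unlabeled Equivalence Graphs

**Definition 1.** An *equivalence graph* over an alphabet $\Sigma$ is a finite rooted directed graph with edges labeled from $\Sigma$, in which all vertices are reachable from the root and no two edges leaving a vertex share a label. Its *depth* is the largest distance from the root to a vertex. We write $G\to G'$, and say that $G$ *subsumes* $G'$, if some map of vertices preserves the root and the labeled edges.

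Such a homomorphism is unique, and this notion of subsumption is equivalent to that of Frazier and Pitt. Given $\pi:P\to H$, we call $\pi(p)$ the *projection* of $p$, and $p$ a *lift* of $\pi(p)$. The same terms apply to edges.

The product $H\times G$ consists of the pairs reachable from the pair of roots, with a $\sigma$-edge wherever both coordinates have one. A graph maps to the product exactly when it maps to both factors. For a set $X$ of edges, $P\setminus X$ is obtained by deleting $X$ and whatever becomes unreachable.

**Definition 2.** Let $P$ be a positive example of the target $G_*$. A vertex or edge of $P$ is *essential* if it lies in the image of $G_*$. The graph $P$ is *pruned* if all its edges are essential.

The graph $P\setminus X$ is positive exactly when $X$ has no essential edge. So one membership query *tests* whether $X$ contains an essential edge. A vertex other than the root is tested by testing its set of incoming edges.

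The *audit* of a vertex finds its essential outgoing edges. It tests the set of all outgoing edges. Whenever a tested set has several edges and contains an essential one, it tests both halves of that set. Suppose there are at most $D$ outgoing edges, of which $d$ are essential. At most $\min(2^i,d)$ sets are halved at level $i$, so the audit takes
$$\text{at least } d \text{ and at most } O(1+d\log(2D/d)) \text{ tests.}\tag{1}$$

Figures 1 and 2 give the algorithm. Procedure **Refine** *confirms* certain essential vertices and *discards* certain inessential edges. A vertex is *live* if it is reachable from the root by undiscarded edges.

Each confirmed vertex has its own audit, and to *advance* an audit is to perform its next test. The vertex is *open* until the audit ends. At that point its inessential outgoing edges are discarded.

```
Learn
1  Take one vertex with a loop for every letter, and audit it
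2  Let H be its essential part
3  While the equivalence query on H returns a counterexample G
4      H := Refine(H × G, H)
```
*Figure 1. The learner for equivalence graphs.*

```
Refine(P, H)
1  Confirm the root of P
2  While two distinct live vertices, not both confirmed,
   have the same projection
3      Test them; if both are essential, confirm both
4      Otherwise choose an inessential one, take a shortest path of
       undiscarded edges to it from the set of confirmed vertices,
       and test the first edge of the path
5          If that edge is inessential, discard it and advance
           the audit of its tail
6          Otherwise find an essential edge of the path followed by
           an inessential one, and confirm the vertex between them
7      While two open vertices have the same projection,
       advance both audits
8  For each open vertex p, test each undiscarded edge out of p whose
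   label is on an undiscarded edge out of another live vertex with
   the same projection; discard it if it is inessential
9  Return the live vertices and their undiscarded edges
```
*Figure 2. Pruning that examines only the vertices that split.*

The idea is that a vertex of $H$ with only one essential lift passes all its edges to that lift, so they need no tests. When a vertex has several essential lifts, the most expensive audit can be left unfinished. To account for the other audits, put
$$\psi(d)=d\log(4k/d),\qquad \Psi(G)=\sum_{v\in G}\psi(\operatorname{outdeg}v).$$
The function $\psi$ is increasing and concave on $[0,k]$.

The theorem follows quickly from the next lemma, whose proof comes afterwards. We state the lemma for an arbitrary hidden subgraph so that it can be reused in Section 4.

**LEMMA 1.** *Let $\pi:P\to H$ be a homomorphism of equivalence graphs with out-degrees at most $k$. Let the essential vertices and edges form an unknown rooted subgraph $I$ of $P$, of depth at most $\Delta$. Suppose every edge of $H$ has a lift in $I$. Then* **Refine** *returns $I$ in polynomial time, using*
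$$O\big(\rho\log(\Delta+2)+\Psi(I)-\Psi(H)\big)$$
*tests, where $\rho=|V(I)|-|V(H)|$.*

**THEOREM 1.** *Let $G_*$ have $n$ vertices, $e$ edges and depth $\Delta$, over an alphabet of size $k$. Then* **Learn** *identifies $G_*$ in polynomial time with at most $n$ equivalence queries and $O(e\log(2kn/e)+n\log(\Delta+2))$ membership queries.*

**Proof:** We show by induction that $H$ is positive and pruned. If so, a counterexample $G$ must be positive with $H\not\to G$, and $P=H\times G$ is positive. Let $I$ be the essential part of $P$; its depth is at most $\Delta$. The composite $G_*\to P\to H$ covers every edge of $H$. Lemma 1 therefore applies, and the next hypothesis is $I$.

If $I$ had no more vertices than $H$, its projection would be an isomorphism, giving $H\to I\to G$. So every counterexample adds a vertex, and there are at most $n-1$ counterexamples.

By (1), the first audit costs $O(1+\Psi(H))$, where $H$ is the first hypothesis. The costs in Lemma 1 then telescope to $O(n\log(\Delta+2)+\Psi(G_*))$. Concavity gives
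$$\Psi(G_*)\le n\psi(e/n)\le 2e\log(2kn/e).$$
No hypothesis is larger than $G_*$, so the time is polynomial. ∎

**Proof of Lemma 1:** *Correctness.* Only essential vertices are confirmed and only inessential edges are discarded, so $I$ stays live. Each pass through lines 2–7 confirms a new vertex or discards a new edge. Hence the number of passes is polynomial. In line 5 the tail is open, since otherwise the edge would already have been discarded.

Consider the state on reaching line 8. An unconfirmed live vertex is the only live lift of its projection. Every vertex and edge of $H$ has an essential lift, so this vertex and all its outgoing edges are essential.

Now let $p$ be open. All other live lifts of $\pi(p)$ are confirmed and have finished their audits. An edge out of $p$ whose label survives at none of them is the only possible essential lift of its projection, so it is essential. The remaining edges out of $p$ are tested in line 8. Thus line 9 returns $I$.

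*Searches.* Call a vertex of $H$ *split* if it has at least two essential lifts. Split vertices have at most $2\rho$ essential lifts in total.

A vertex confirmed in line 3 lies over a split vertex. So does a vertex confirmed in line 6: it has an inessential outgoing edge, and the projection of that edge has an essential lift leaving some other vertex. Hence at most $2\rho$ passes confirm a vertex.

In line 6 the first edge of the path is essential and the last is not. Test the edges in positions $2,4,8,\dots$, stopping at the end of the path, until one is inessential, and then bisect. The path is shortest, the root is confirmed, and no edge of $I$ has been discarded. So an essential edge can occur only in the first $\Delta$ positions, and the search costs $O(\log(\Delta+2))$ tests.

Every other pass makes $O(1)$ tests outside the audits and advances an audit. By (1), line 8 makes no more tests than the finished audits did. It remains to count the audit tests.

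*Audits.* Fix a vertex $x$ of $H$ of out-degree $D$. Let its essential lifts be $p_1,\dots,p_j$, with out-degrees $d_1\ge\dots\ge d_j$ in $I$. Then $d_1\le D\le\sum_i d_i$. Let $t_i$ be the length of the complete audit of $p_i$. Choose $a$ with $t_a$ largest, and put $b=\sum_{i\ne a}t_i$.

The audits other than that of $p_a$ use at most $b$ tests. Each advance of $p_a$ in line 7 is paired with one of these. Each advance of $p_a$ in line 5 discards a different edge, whose label must occur on an essential edge out of another $p_i$. This happens at most $\sum_{i\ne a}d_i\le b$ times. So the audits over $x$ use at most $3b$ tests, and by (1),
$$b\le\sum_{i\ge2}t_i=O\Big(j-1+\sum_{i\ge2}d_i\log(2D/d_i)\Big).\tag{2}$$

Let $\gamma(x)=\sum_i\psi(d_i)-\psi(D)$. If $D=0$, then $\gamma(x)=0$ and $b=O(j-1)$. Otherwise
$$\gamma(x)=\sum_i d_i\log\frac{D}{d_i}+\Big(\sum_i d_i-D\Big)\log\frac{4k}{D},$$
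and every term is nonnegative.

We claim that $\sum_{i\ge2}d_i\le\gamma(x)$. If $d_1\le D/2$, the first sum is at least $\sum_i d_i$. If $d_1>D/2$, then $d_1\log(D/d_1)\ge D-d_1$, because $y\log(1/y)\ge1-y$ on $[1/2,1]$. The last term is at least $\sum_i d_i-D$, and adding these two bounds proves the claim.

It follows that the last sum in (2) is at most $2\gamma(x)$. Summed over $x$, the quantities $j-1$ give $\rho$ and the quantities $\gamma(x)$ give $\Psi(I)-\Psi(H)$. ∎

## 3. Labeled Equivalence Graphs

Now let each vertex carry a label from a lattice with least element $\bot$ and a polynomial-time join. Suppose its chains have at most $h$ strict steps. Subsumption also requires the label of each vertex to be at least the label of its image. A vertex of a product carries the join of the labels of its coordinates.

**THEOREM 2.** *Labeled equivalence graphs are learnable with at most $(h+1)n$ equivalence queries and the membership query bound of Theorem 1. The time is polynomial when $h$ is counted as a parameter.*

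**Proof:** Label the initial vertex $\bot$ and run **Learn** with labeled products. Deleting edges from a positive graph still preserves positivity exactly when the image of the target is untouched. So the tests, and the telescoping sum that bounds them, are as before.

A counterexample that adds no vertex must raise a label. The label at the image of any fixed target vertex never decreases, and it rises at most $h$ times. There are therefore at most $hn$ such counterexamples. ∎

## 4. Application to CLASSIC

CLASSIC is not an instance of Theorem 2. Total attributes create equations that a finite graph does not show. The constructors also interact: (AT-MOST 0 $r$), for example, entails every (ALL $r$ $D$). We first characterize entailment, and then recover the hypotheses of Lemma 1.

### 4.1. Normal graphs

In this section *role* means a role that is not an attribute. For a string $w$ of roles and attributes, $\forall w$ abbreviates nested ALLs. An *atom* is a description $\forall w.\alpha$, where $\alpha$ is one of
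$$u\approx u',\quad \text{PRIM }p,\quad \text{ONE-OF }S,\quad \text{AT-LEAST }j\ r,\quad \text{AT-MOST }j\ r,\quad \text{FILLS }r\ c.$$
Here $r$ is a role, and we exclude the tautologies $u\approx u$ and AT-LEAST $0\ r$.

A number restriction on an attribute $a$ is vacuous or inconsistent, and FILLS $a\ c$ means $\forall a.\text{ONE-OF}\{c\}$. So every description is a conjunction of atoms.

**Definition 3.** A *normal graph* is an equivalence graph over the roles and attributes in which all paths from the root to a given vertex use the same sequence of role edges. Each vertex $v$ carries a finite set of primitives and a set $N(v)$. The latter is either a finite set of names or $\top$, which imposes no restriction and properly contains every finite set. Each role edge carries bounds $lo$ and $hi\le\infty$ and a finite set $F$ of names. Writing $y$ for the head of a role edge, we require:

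- (C1) $|F|\le lo\le hi$ and $F\subseteq N(y)$.
- (C2) If $hi=|F|$, then $N(y)=F$.
- (C3) If $N(y)=\{c\}$ and $lo\ge1$, then $F=\{c\}$.
- (C4) A vertex with $N(v)=\emptyset$, called *void*, is the head of a role edge with $hi=0$. It has no primitives and no outgoing edges.

Vertices reached through the same role edges form an *island*. Its *entry* is the head of the last of those edges, or the root.

An individual satisfies an island if attribute chains leading from the entry to the same vertex lead to the same individual, and each individual so reached obeys the labels and role edges of its vertex. The set $N(v)$ is read as a ONE-OF constraint. A role edge demands between $lo$ and $hi$ successors, including one in each name of $F$, all satisfying the island below. The graph means what its root island means. Using a spanning tree of each island, we can write it as a description in polynomial time.

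Form $G^\infty$ by attaching a complete infinite tree along each missing edge of each non-void vertex. The new vertices and edges have *trivial* labels: no primitives, $N=\top$, and $(lo,hi,F)=(0,\infty,\emptyset)$. A non-void vertex $v$ of $G^\infty$ *displays*

- $u\approx u'$ if $u$ and $u'$ lead from $v$ to the same vertex;
- PRIM $p$ if it carries $p$, and ONE-OF $S$ if $N(v)\subseteq S$;
- AT-LEAST $j\ r$, AT-MOST $j\ r$ or FILLS $r\ c$ if its $r$-edge has $lo\ge j$, $hi\le j$ or $c\in F$, respectively.

Vertices of the attached trees display nothing. The next lemma is a version of the subsumption theorem of Borgida and Patel-Schneider. We prove the form that we need.

**LEMMA 2.** *In polynomial time, a description can be found inconsistent or converted to an equivalent normal graph. A normal graph $G$ entails $\forall w.\alpha$ if and only if the path of $w$ in $G^\infty$ meets a void vertex or ends at a vertex displaying $\alpha$.*

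**Proof:** Draw the strings of the atoms as a labeled tree and identify the two ends of each equation. Then repeatedly merge equally labeled edges out of a vertex, together with their heads, conjoining labels. Equations involve only attributes, so the condition on role edges holds.

Call an island *contradictory* if it has a vertex with $N=\emptyset$, or an outgoing role edge with $lo>hi$ or $F\not\subseteq N(y)$. Treat the role edges from the bottom up, applying these rules until nothing changes.

- If $lo<|F|$, raise $lo$ to $|F|$.
- If $hi=|F|$, intersect $N(y)$ with $F$.
- If $N(y)=\{c\}$ and $lo\ge1$, add $c$ to $F$.
- If the island of $y$ is contradictory, set $hi=0$ and replace everything below the edge by a void vertex.

Each rule preserves meaning. If the root island ends up contradictory, the description is inconsistent. Otherwise the graph is normal.

The "if" direction of the second statement follows by induction along $w$. For the converse we build a model.

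A *copy* of an island of $G^\infty$ has one individual for each vertex $v$, with attributes following the edges. That individual has exactly the primitives of $v$ and one name from $N(v)$. If $N(v)=\top$, it may have any one name or none. For each outgoing role edge choose a finite $j$ with $lo\le j\le hi$, and recursively make $j$ fresh copies of the island below. Their entries are the successors, and we name them so that all of $F$ is used. By (C1) and (C4) this is possible for every such $j$. The resulting root satisfies $G$.

Suppose $w$ meets no void vertex and ends at a vertex $v$ that does not display $\alpha$. By (C1) and (C2), $hi\ge1$ on all role edges along $w$. So we can arrange that $w$ reaches an individual $z$ copying $v$. We make $\alpha$ fail at $z$ as follows.

- An equation or a primitive fails automatically.
- A number restriction fails for a suitable choice of $j$.
- For FILLS $r\ c$, take $lo$ successors and avoid the name $c$, as (C3) permits.
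- For ONE-OF $S$, give $z$ a name in $N(v)\setminus S$, or no name if $N(v)=\top$. If $v$ is the head of a role edge and this choice is not in $F$, then $hi>|F|$ by (C2). So there is room for $z$ beside the required fillers. ∎

### 4.2. Recovering tests and products

We turn most labels into edges. The *extended graph* $\hat G$ adds to $G$ the following *pendant* edges, each leading to its own new leaf:

- an edge labeled PRIM $p$ at each vertex carrying $p$;
- an edge labeled ONE-OF at each vertex with $N\ne\top$ that is not the head of a role edge;
- an edge labeled FILLS $c$ at the head $y$ of a role edge, for each $c\in F$, unless $N(y)$ is a singleton.

Deleting such an edge removes the primitive, sets $N$ to $\top$, or removes $c$ from $F$. The two exceptions in the list protect (C2) and (C3). As a result, $G\setminus X$ is normal for every set $X$ of edges of $\hat G$, and its extended graph is $\hat G\setminus X$.

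**LEMMA 3.** *Let a normal graph $G$ entail an atom $\beta=\forall w.\alpha$. There is a union of at most two paths from the root of $\hat G$, the* trace *of $\beta$, such that $G\setminus X$ entails $\beta$ exactly when $X$ misses the trace.*

**Proof:** If $w$ meets a void vertex, take its path up to that vertex. If it does not, and $\alpha$ is not an equation, take the path of $w$. Follow it by the $r$-edge if $\alpha$ mentions a role $r$, and then by the pendant edge for $\alpha$ if there is one. In both cases the claim follows from Lemma 2, since deleting a role or attribute edge diverts the path into an attached tree.

In the remaining case $\alpha$ is $u\approx u'$. Write $u=u_1z$ and $u'=u_1'z$, with $z$ as long as possible subject to $wu_1$ and $wu_1'$ ending at the same vertex of $G^\infty$. Either exactly one of $u_1,u_1'$ is empty, or their last edges differ. So that vertex lies on a cycle or has two incoming edges. It is therefore in $G$, and so are the paths of $wu_1$ and $wu_1'$. These two paths form the trace.

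If $X$ misses them, $\beta$ is still entailed. Conversely, suppose $G\setminus X$ entails $\beta$. The same construction gives paths $wu_2$ and $wu_2'$ that end together in $G\setminus X$, and hence in $G$. By the maximality of $z$, they extend $wu_1$ and $wu_1'$. So $X$ misses the trace. ∎

Fix a target of $s$ symbols, written as a conjunction of atoms. In a positive normal graph, call an edge *essential* if it lies in the trace of a target atom. Call the graph *pruned* if all edges of its extended graph are essential. By Lemma 3, a membership query again tests a set of edges. Deleting all inessential edges leaves a pruned graph.

Each essential edge ends the path of one of $O(s)$ fixed strings: a prefix of a string $w$, $wu$, $wu'$ or $wr$ of a target atom, or such a string followed by the atom's pendant label. So there are $O(s)$ essential edges.

We next construct a substitute for the least common subsumer. Let $H$ be pruned, and let $G$ be a positive normal graph that $H$ does not subsume.

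1. Find an atom $\beta$ of $H$ that $G$ does not entail. Add to $G$ the part of $G^\infty$ traversed by its string $w$, and also by $wu$ and $wu'$ if it is an equation.
2. Let $B$ be the set of attributes now occurring in $H$ or $G$. Give each non-void island of either graph a new trivially labeled *sink*. Direct all missing $B$-edges of the island, including those of the sink, to the sink. Drop unreachable sinks, and call the results $H^+$ and $G^+$.
3. Let $P$ be the product of $H^+$ and $G^+$. Intersect the primitives and the sets $F$, unite the sets $N$, and take the smaller $lo$ and the larger $hi$. If exactly one coordinate of a pair is void, it stays fixed, and the pair copies the labels and outgoing edges of the other coordinate. A pair of void vertices is void.

An edge of $\hat P$ leaving $(x,y)$ is *old* if $x$ is a vertex of $H$ with an equally labeled outgoing edge in $\hat H$. It is then a lift of that edge. All other edges are *new*.

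A coordinate never leaves a sink or a void vertex. So a path from the root that ends with an old edge consists of old edges. The old edges thus form a rooted graph $P_0$ with a projection $P_0\to\hat H$.

**LEMMA 4.** *The graph $P$ is normal and positive, and $H$ does not subsume it. Every edge of $\hat H$ has an essential lift in $P_0$.*

**Proof:** The role edges used to reach a pair are determined by its coordinates. Conditions (C1) and (C4) are inherited from the factors. If a product edge has $hi=|F|$, both factor edges have that same $hi$ and $F$, which gives (C2). If it has $lo\ge1$ and its head has $N=\{c\}$, the same holds in both factors, which gives (C3). Copied edges keep these properties.

We claim that $P$ entails an atom $\forall w.\alpha$ exactly when both $H^+$ and $G^+$ do. We apply Lemma 2. Once $w$ meets a void vertex in one factor, $P$ behaves like the other factor. If before that it needs an edge missing from one factor, the atom fails in that factor and in $P$.

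Otherwise $w$ ends at a pair of non-void vertices. For $\alpha$ other than an equation, the claim is then the definition of the labels. An equation is displayed exactly when the longest prefixes of its two sides over $B$ end together and the remaining suffixes are identical. This condition holds in $P$ exactly when it holds in both factors. The claim follows.

The graphs $H^+$ and $G^+$ contain $H$ and $G$, so both are positive, and hence so is $P$. Step 1 ensures that $G^+$ does not entail $\beta$, so neither does $P$.

Finally, let an edge of $\hat H$ lie in the trace of a target atom $\forall w.\alpha$. We show that the trace of this atom in $P$ contains a lift of its trace in $H$. The path of $w$ meets a void vertex in $P$ no earlier than in $H$. This settles the case where $w$ meets one in $H$.

Otherwise the path of $w$ lifts, as does any edge for a role or primitive mentioned in $\alpha$. A pendant ONE-OF edge lifts because a vertex that is not the head of a role edge has no lift that is one. A pendant FILLS edge lifts because its set $N$ is neither empty nor a singleton, and can only grow.

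For an equation, the paths $wu_2$ and $wu_2'$ forming the trace in $P$ end together in $H^+$. If they were shorter than the paths forming the trace in $H$, they would end together in $H$. That would contradict the maximality of $z$ there. ∎

### 4.3. Assembling the learner

**THEOREM 3.** *CLASSIC is exactly learnable in polynomial time with $O(s)$ equivalence queries and $O(s\log(s\kappa m))$ membership queries. Here $s$ is the number of symbols in the target, $m\ge2$ bounds its integers, and $\kappa\ge1$ bounds the number of distinct vocabulary symbols in any one counterexample. The learner needs neither these parameters nor the vocabulary in advance.*

**Proof:** The learner first proposes an inconsistent description. If this is rejected, the counterexample is consistent and positive. The learner normalizes it and prunes it by step 2 below, treating all edges as new. This gives the first pruned hypothesis $H$.

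Every later counterexample is positive and not subsumed by $H$, and is therefore consistent. The learner builds $P$ and proceeds as follows.

1. Find the essential old edges by **Refine**$(P_0,\hat H)$. Lemma 4 provides the hypothesis of Lemma 1.
2. Test the set of new edges that leave vertices known to be essential and are not yet known to be essential themselves. If it contains an essential edge, find one by bisection and repeat. Otherwise all essential edges are known, since they form a rooted subgraph. Delete the rest.
3. Compare each remaining old role edge with its projection.
   - If $hi$ has risen, raise it as far as positivity allows, trying $\infty$ first.
   - If $lo$ has fallen, lower it as far as positivity allows, but not below $|F|$.
   - If the head's set $N$ has grown from a nonempty set to a larger finite set, replace it by $\top$ if the result is positive.

The result is the next hypothesis.

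Step 3 preserves normality. In the first case $hi$ already exceeds $|F|$. The second case respects (C1) and cannot violate (C3). In the third, $N$ has at least two elements and properly contains $F$, so (C2) and (C3) are vacuous. The extended graph and the traces are unaffected, so the new hypothesis is pruned.

By Lemma 2, the search for $hi$ ends at the least AT-MOST bound that a target atom places on the edge, or at $\infty$. The search for $lo$ ends at the maximum of $|F|$ and the AT-LEAST bounds placed on it. Doubling and bisection find these values with $O(\log m)$ queries.

*Counting changes.* The *value* of a role edge consists of $lo$, $hi$ and the set $N$ of its head. The value of a pendant ONE-OF edge is the set $N$ of its tail. A *change* is an essential old edge whose value differs from that of its projection. We show that the whole run has $O(s)$ changes.

A role edge with exactly one essential lift is *continued* by that lift. Every other role edge of a new hypothesis starts a *line*, which lasts as long as it is continued. A round starts at most twice as many lines as it adds edges to $\hat H$. So there are $O(s)$ lines.

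Along a line, the target atoms that place number restrictions on the edge stay the same. The set $F$ never grows, and it shrinks at most once. Indeed, if $|F|\ge2$, all its members are pendant edges, and their essential lifts must hang below the unique continuation. By the description of the searches, a line therefore has at most one change of $hi$ and two of $lo$.

A change of $N$ from $\emptyset$ comes with a change of $hi$. A change to $\top$ happens at most once per line. In every other change of $N$, the string $w$ of some target atom $\forall w.\text{ONE-OF }S$ ends at the vertex concerned. This is because either the pendant edge is essential or the test in step 3 failed.

Charge the change to that atom. The set $N$ at the end of $w$, read as $\emptyset$ while $w$ meets a void vertex, never shrinks and stays inside $S$. It grows with each charge. So the atom is charged at most $|S|$ times, and there are at most $s$ charges in all.

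*Counting rounds.* The numbers of vertices and edges of $\hat H$ never fall, and both are $O(s)$. Suppose a round increases neither and has no change. Then the projection from the essential part of $\hat P$ onto $\hat H$ is an isomorphism.

This isomorphism preserves all labels. The only labels not recorded in pendant edges or values are sets $F$ whose head has a singleton $N$, and these are determined by (C1) and (C3). So $H$ is obtained from $P$ by deleting edges, and it subsumes $P$. This contradicts Lemma 4. There are therefore $O(s)$ rounds.

*Counting queries.* Apply Lemma 1 with fixed bounds $k,\Delta=O(s)$. Adding new edges only increases $\Psi$, so the costs of step 1 telescope to $O(s\log s)$.

Step 2 finds $O(s)$ edges over the whole run, each among $O(s(s+\kappa))$ candidates. It makes one further test per round. Step 3 costs $O(\log m)$ per change. The total is $O(s\log(s\kappa m))$.

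Each hypothesis has $O(s)$ edges. Each of its numbers and finite sets $N$ is either copied from a normalized counterexample or has magnitude, respectively size, $O(m+s)$. So every round takes polynomial time. ∎

## 5. The Necessity of These Queries

Lower bounds that survive membership queries were studied by Maass and Turán (1992). Auer and Long (1999) showed that such queries save only a constant factor over the optimal mistake bound. We exhibit deep mistake trees, and include a short counting argument that also covers randomized learners.

**THEOREM 4.** *Consider learners that may be randomized, may use arbitrary hypotheses, and succeed with probability at least $1/2$. For sufficiently large $e$ and $s$, they need*

1. *$\Omega(e\log(2kn/e))$ queries for equivalence graphs with at most $n$ vertices and $e$ edges, where $k\ge2$ and $n-1\le e\le kn$;*
2. *$\Omega(s\log(\kappa m))$ queries for CLASSIC descriptions of length at most $s$ with integers at most $m$, over one attribute, one role and $\kappa$ primitives.*

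**Proof:** We construct targets indexed by $\theta\in\{1,\dots,q\}^\ell$, and examples $E_{i,j}$ that are positive exactly when $\theta_i\le j$.

For graphs, take a path of $\lceil n/2\rceil$ vertices with all edges labeled $a$. The other letters allow at least $kn/4$ loops. Choose $\ell=\lfloor e/8\rfloor$ disjoint groups of $q=\lfloor2kn/e\rfloor$ loops. The target adds loop $\theta_i$ of each group $i$ to the path. The example $E_{i,j}$ adds the first $j$ loops of group $i$ and all loops of the other groups.

For CLASSIC, take the conjunction of $\forall a^i.\text{PRIM }p_{\theta_i}$ for $i\le\ell$, with $q=\kappa$. Nesting the ALLs allows $\ell=\Omega(s)$. The example $E_{i,j}$ has $p_1,\dots,p_j$ at depth $i$ and all primitives at the other depths. Using AT-LEAST $\theta_i\ r$ in the same way gives a second family with $q=m$. We take the family with the larger $q$.

Binary search on each coordinate gives a complete binary tree of examples, of depth $\lambda=\ell\lfloor\log q\rfloor$, with a consistent target at each leaf. Choose a leaf uniformly. The teacher answers a hypothesis with the first example on the target's branch that the hypothesis misclassifies. If there is none, we count the run as a success.

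Fix the learner's random bits and allow $Q$ queries. A successful run, and its target, are determined by the membership answers together with the set of depths at which a counterexample was deeper than all earlier ones. To see this, replay the run. If a hypothesis errs on the known part of the branch, the teacher's answer is known. Otherwise the branch follows the hypothesis until the next recorded depth and departs from it there. If no recorded depth remains, it follows the hypothesis to a leaf.

So at most $2^Q\sum_{i\le Q}\binom{\lambda}{i}$ targets are learned. For $Q\le\lambda/10$ this is at most $2^{0.57\lambda}$, which is less than half of the $2^\lambda$ targets. ∎

The next result extends the hidden partition that Frazier and Pitt used to rule out learning from membership queries alone.

**THEOREM 5.** *Let a deterministic learner use hypotheses from the target class, and let its total number of queries be bounded by a polynomial in the sizes of the target and the alphabet. For all large $n$, some $n$-vertex target over at most $n^2$ letters forces at least $n-1$ equivalence queries. For CLASSIC, some target of length at most $s$ forces $\Omega(s)$.*

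**Proof:** Partition $gb$ letters uniformly at random into an ordered list of $g$ blocks of size $b$. The target graph has a root and one leaf per block, and each letter leads to the leaf of its block. The CLASSIC target equates the attributes within each block. Let $G_i$ be the positive example in which the first $i$ blocks are separate and the rest are merged.

Fix $j$ with $2\le j\le g$. Consider a teacher that starts with $i=0$ and acts as follows while $g-i\ge j$.

- It answers a membership query "yes" exactly when $G_i$ subsumes it.
- If $G_i$ does not subsume a hypothesis, it returns that hypothesis as a negative counterexample.
- Otherwise it returns $G_{i+1}$, which is a valid counterexample, and increments $i$.

This teacher errs only on a query that the target subsumes and $G_i$ does not. Such a query divides the remaining letters into several classes, each a union of blocks. Given the past, the $g'=g-i$ remaining blocks are uniform. A fixed set of $ab$ letters, with $0<a<g'$, is a union of blocks with probability
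$$\binom{g'}{a}\Big/\binom{g'b}{ab}\le\binom{g'}{a}^{1-b}\le j^{1-b}.$$

Let $M$ bound the number of queries. If $Mj^{1-b}<1$, the teacher is truthful for some target, and at least $g-j+1$ hypotheses are rejected. For graphs take $g=n-1$, $b=n$ and $j=2$, and count the final accepted query. For CLASSIC take $b$ to be a large constant, $g=\Theta(s)$ and $j=\lceil g/2\rceil$. ∎

## 6. Learning Without a Time Bound

Over two letters there are $2^{\Theta(n\log n)}$ inequivalent graphs with $n$ vertices, so the usual halving bound is $O(n\log n)$. We do better by guessing only which strings traverse the target. The counterexamples then determine which of those strings end together.

**THEOREM 6.** *Given $n$ and $e\ge1$ with $n-1\le e\le kn$, equivalence graphs with at most $n$ vertices and $e$ edges can be learned with $O(e\log(2kn/e))$ membership and equivalence queries. Every query is a graph of polynomial size. For $k\ge2$, the query complexity is therefore $\Theta(e\log(2kn/e))$.*

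**Proof:** Take the breadth-first spanning tree of a possible target, and let $w_v$ be the string leading to $v$ in it. Its *candidate* is the set consisting of the empty string and the strings $w_v\sigma$ for which $v$ has a $\sigma$-edge.

A candidate is specified by marking each vertex–letter pair, in breadth-first order, as absent, a tree edge or another edge. So there are at most $2^e\sum_{i\le e}\binom{kn}{i}\le(6kn/e)^e$ candidates. In any positive graph, the true candidate traverses exactly the essential edges.

The learner keeps a positive graph $P$, initially one vertex with all loops. It also keeps a set of candidates whose strings all label paths in $P$. A candidate that visits $\nu$ vertices of $P$ has weight $2^{-\nu}$. It *hits* a set of edges if it traverses one of them. After each test, the candidates that predicted the wrong answer are removed. The true candidate always survives, with weight at least $2^{-n}$.

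A set of edges is *balanced* if the fraction of the weight hitting it lies in $[0.1,0.9]$. If there is a balanced set, a step of the learner consists of testing it.

Otherwise every edge is *light* (fraction below $0.1$) or *heavy* (above $0.9$). The set $U$ of all light edges is also hit by a fraction below $0.1$. If it were not, adding its edges one at a time would produce a balanced set. The learner tests $U$. If $U$ contains an essential edge, the step ends, and the weight has fallen by a factor of ten.

If $U$ contains none, the learner proposes $H=P\setminus U$. All its edges are heavy, so it has at most $10e/9$ of them. Given a counterexample $G$, the learner sets $P=H\times G$, removes the candidates with a string that no longer labels a path, and recomputes the weights. No weight increases.

Suppose such a step starts with total weight $1$, after scaling, and loses less than $0.1$. We claim that the next step finds a balanced set. Assume it does not.

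Each edge of $H$ was heavy, so its set of lifts is now hit by weight above $0.8$. The light edges together are hit by less than $0.1$. Hence each edge of $H$ has a heavy lift.

Candidates whose $\nu$ increased lost at least half their weight, so they now weigh less than $0.1$ in total. Any two heavy edges are both hit by weight above $0.8\cdot0.9$. They are therefore both hit by a candidate whose $\nu$ did not increase. The projection onto $H$ is injective on the vertices that this candidate visits.

It follows that the root and the endpoints of heavy edges include at most one lift of each vertex of $H$. The heavy lifts thus define a homomorphism $H\to P\to G$, contradicting the choice of $G$. This proves the claim.

So the total weight is multiplied by at most $0.9$ in every two steps. There are $O(n+e\log(6kn/e))$ steps, each with at most two queries. Since $n\le e+1$, the upper bound follows. Theorem 4 supplies the lower bound. ∎

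## 7. Summary

CLASSIC is learnable in polynomial time with a nearly linear number of queries, including under total attributes. The bound is optimal up to a constant factor when the vocabulary size or the largest integer is at least a fixed power of the target length. For equivalence graphs, the query complexity is determined up to a constant factor for every alphabet of at least two letters.

One gap remains. For sparse, deep graphs over a small alphabet, the bound of Theorem 1 can exceed the optimum by a logarithmic factor. We do not know whether the $O(n)$ queries of Theorem 6 for a fixed alphabet can be achieved in polynomial time.

## References

Angluin, D. (1988). Queries and concept learning. *Machine Learning, 2*, 319–342.

Auer, P., & Long, P. M. (1999). Structural results about on-line learning models with and without queries. *Machine Learning, 36*, 147–181.

Borgida, A., & Patel-Schneider, P. F. (1994). A semantics and complete algorithm for subsumption in the CLASSIC description logic. *Journal of Artificial Intelligence Research, 1*, 277–308.

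ten Cate, B., Dalmau, V., & Kolaitis, P. G. (2013). Learning schema mappings. *ACM Transactions on Database Systems, 38(4)*.

ten Cate, B., Funk, M., Jung, J. C., & Lutz, C. (2022). On the non-efficient PAC learnability of conjunctive queries. arXiv:2208.10255.

Cohen, W. W., & Hirsh, H. (1994). The learnability of description logics with equality constraints. *Machine Learning, 17*, 169–199.

Du, D.-Z., & Hwang, F. K. (2000). *Combinatorial Group Testing and Its Applications* (2nd ed.). World Scientific.

Frazier, M., & Pitt, L. (1996). CLASSIC learning. *Machine Learning, 25*, 151–193.

Funk, M., Jung, J. C., & Lutz, C. (2021). Actively learning concepts and conjunctive queries under $\mathcal{EL}^r$-ontologies. arXiv:2105.08326.

Funk, M., Jung, J. C., & Lutz, C. (2022). Exact learning of $\mathcal{ELI}$ queries in the presence of DL-Lite-Horn ontologies. *CEUR Workshop Proceedings, 3263*.

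Hopcroft, J. (1971). An $n\log n$ algorithm for minimizing states in a finite automaton. In *Theory of Machines and Computations* (pp. 189–196). Academic Press.

Küsters, R., & Borgida, A. (2001). What's in an attribute? Consequences for the least common subsumer. *Journal of Artificial Intelligence Research, 14*, 167–203.

Littlestone, N., & Warmuth, M. K. (1994). The weighted majority algorithm. *Information and Computation, 108*, 212–261.

Maass, W., & Turán, G. (1992). Lower bound methods and separation results for on-line learning models. *Machine Learning, 9*, 107–145.

Rivest, R. L., & Schapire, R. E. (1993). Inference of finite automata using homing sequences. *Information and Computation, 103*, 299–347.
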